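# Cooperative Partially Observable Multi-Agent Reinforcement Learning without the Curse of Multiagents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study equilibria of cooperative partially observable stochastic games (POSGs) with information sharing when the number of agents $n$ is large. The known algorithms for observable POSGs take time and samples exponential in $n$, and Liu and Zhang asked whether this *curse of multiagents* can be avoided. We show that it can, for arbitrarily coupled dynamics and rewards, whenever information is shared with a delay of at most one step. We first reduce finding an approximate Nash equilibrium to planning for one agent at a time. Under observability, this gives an algorithm whose running time is polynomial in $n$ and quasi-polynomial in the parameters of a single agent. It is fully polynomial when independent sensors jointly separate the states. We then show that polynomially many simulator calls suffice to learn an equilibrium, as do a number of episodes polynomial in $n$ and linear in the description length of the game. Finally, we show that the linear dependence is necessary, and that with a delay of two steps the problem is PSPACE-hard already for two agents.

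## 1 Introduction

Robot fleets, sensor networks and power grids are operated by many agents who pursue one objective while each sees only part of the system. The standard model is the cooperative POSG, or Dec-POMDP, which is intractable in general. Liu and Zhang [17] found conditions that restore tractability. If the joint observation is $\gamma$-observable and the agents share their information promptly, then an equilibrium can be computed and learned in quasi-polynomial time.

These bounds are quasi-polynomial in the *joint* action and observation spaces. With $S$ states, horizon $H$, and $n$ agents who each have $A$ actions and $O$ observations, the planning bound is $(AO)^{O(n\gamma^{-4}\log(SH/\epsilon))}$. Removing the exponential dependence on $n$ was left open in [17]. Fully observable games avoid it by handling each state separately. Under partial observability the common belief takes the place of the state, and it can have exponentially many values after a single step. This leads to our question:

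> *Can a team of partially informed agents reach an equilibrium at a cost polynomial in the size of the team?*

We answer it positively for delays of at most one step, and negatively for every longer delay.

**Contributions.** First, we reduce cooperative equilibrium computation to single-agent planning, with no assumption on the dynamics or on observability (Theorem 3). The equilibrium is deterministic, and its value nearly matches or exceeds that of any joint policy supplied as input. Second, for observable games we obtain running time

$$\mathrm{poly}(n)\cdot\big(SAOH/(\gamma\epsilon)\big)^{O(\gamma^{-4}\log(SH/\epsilon))},$$

and polynomial time when the sensors separate the states (Theorem 4). The latter addresses a second question of [17], on conditions for polynomial complexity. Third, we prove polynomial sample bounds, both with a simulator (Corollary 5) and from episodes (Theorem 6). Fourth, we show that longer delays are PSPACE-hard (Theorem 1), and that compressing the common information, as in [17], cannot remove the curse (Proposition 2).

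### 1.1 Related Work

**Information sharing.** Delayed sharing goes back to Witsenhausen [24], and common-information methods for games to Nayyar et al. [18]. The complexity guarantees of [17] were extended to quasi-classical structures in [16], again in terms of the joint spaces. Charalambous et al. [6] prove existence of cooperative equilibria under general delays and characterize them by dynamic programming.

**The curse of multiagents.** It has been removed for fully observable Markov games [10, 23]. The sample bounds for POSGs in [15] depend on the joint spaces. The closest result is by Jordan and Kamgarpour [11], who avoid the curse without any sharing. They assume decoupled dynamics, a uniform filter contraction and a coverage condition. We need none of these, but we do need sharing.

**Rollout and trigger strategies.** Our reduction combines rollout [3], in its agent-by-agent form [2], with the trigger strategies of repeated games [7, 14]. Decision-time search for cooperative games appears in [12], and nested rollouts in [5]. To our knowledge, these tools have not been used to obtain equilibrium guarantees in POSGs at a cost polynomial in $n$.

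**Partially observable RL.** We use the filter stability theorem of Golowich, Moitra and Rohatgi [8]. Importance sampling removes the dependence on the observation space in [13], at a cost exponential in $H$. Our episodic analysis uses the operator decomposition of [9], the information-theoretic analysis of posterior sampling [20], decoupling [1] and minimax duality [4].

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\Delta(\mathcal X)$ for the distributions on $\mathcal X$. The letter $C$ denotes a sufficiently large universal constant. Unlike in [17], $A$ and $O$ bound the *individual* spaces. We assume $S,A,O\ge2$. Running time counts arithmetic operations and model queries.

## 2 Preliminaries

### 2.1 Cooperative POSGs and information sharing

**Model.** The initial state is $s_1\sim\mu_1$. At step $h\in[H]$, a joint observation $o_h=(o_{1,h},\dots,o_{n,h})\sim\mathbb O_h(\cdot\mid s_h)$ is drawn and the agents choose a joint action $a_h$. All of them receive $r_h(s_h,a_h)\in[0,1]$, and $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,a_h)$. The *history* before step $h$ is $\tau_h=(o_{1:h-1},a_{1:h-1})$. We consider only histories in which every observation has positive probability given what precedes it.

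**Information sharing.** Under *$d$-step delayed sharing*, each agent knows her own observations and past actions, and those of the others up to step $h-d$.

We say that the *delay is at most one* if the following holds for some initial segment $J\subseteq[n]$. The common information is $c_h=(\tau_h,y_h)$ with $y_h=(o_{j,h})_{j\in J}$, and agent $i$ knows $(c_h,o_{i,h})$. The choices $J=\emptyset$, $J=[n]$ and $J=\{1\}$ give one-step delayed, full and one-directional sharing. These are the three examples in [17] that leave the dynamics unrestricted.

**Assumption 1 ($\gamma$-observability).** $\|\mathbb O_h^\top(b-b')\|_1\ge\gamma\|b-b'\|_1$ for all $h$ and all $b,b'\in\Delta(\mathcal S)$.

**Assumption 2 (Model access).** We can query $\mu_1$, $\mathbb T_h(s'\mid s,a)$, $r_h(s,a)$ and $\mathbb O_h(o_i\mid s,o_1,\dots,o_{i-1})$.

Some query access is needed for planning, since the tables have exponential size. Assumption 2 lets us sample $o$, sample $o$ given $y$, and evaluate likelihoods. The sensors are *conditionally independent* if $\mathbb O_h(o\mid s)=\prod_i\mathbb O_{i,h}(o_i\mid s)$.

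### 2.2 Policies and value functions

A policy maps an agent's information and private random seed to an action. Suppose the delay is at most one. A *pure joint policy* assigns to each $c_h$ a *prescription* $p=(p_1,\dots,p_n)$ with $p_i:\mathcal O_i\to\mathcal A_i$.

The belief $b(\tau_h)=\mathbb P(s_h=\cdot\mid\tau_h)$ does not depend on the policy, so each history defines a subgame. Let $V_h^\pi(\tau_h)$ be the expected reward of $\pi$ in that subgame, and let $V^\pi=V_1^\pi(\emptyset)$. For $v\in\mathbb R^S$, define

$$\rho_h^{o,a}v=\sum_sv_s\,\mathbb O_h(o\mid s)\,r_h(s,a),\qquad B_h^{o,a}v=\sum_sv_s\,\mathbb O_h(o\mid s)\,\mathbb T_h(\cdot\mid s,a).$$

Then $b(\tau_{h+1})$ is proportional to $B_h^{o_h,a_h}b(\tau_h)$.

Fix any *default* joint action $\bar a$. The *solo value* $W_{i,h}(b)$ is the best value agent $i$ can obtain from belief $b$ at step $h$ when all other agents always play their defaults. Extend it homogeneously to $v\ge0$. It satisfies $W_{i,H+1}=0$ and

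$$W_{i,h}(v)=\sum_y\max_{p_i}\sum_{o:\,o_J=y}\Big[\rho_h^{o,a}v+W_{i,h+1}(B_h^{o,a}v)\Big],\qquad a=(p_i(o_i),\bar a_{-i}).\tag{1}$$

It is a maximum of linear functions with coefficients in $[0,H-h+1]$, so it is $(H-h+1)$-Lipschitz in $\ell_1$.

### 2.3 Solution concepts

**Definition 1.** The *NE-gap* of a product policy $\pi$ is $\max_{i,\sigma_i}V^{\sigma_i,\pi_{-i}}-V^\pi$, where $\sigma_i$ ranges over all history-dependent policies of agent $i$. If it is at most $\epsilon$, then $\pi$ is an *$\epsilon$-Nash equilibrium* ($\epsilon$-NE).

This is the notion used in [17]. Our policies react to deviations, so we also control how credible the reactions are.

**Definition 2.** A pure joint policy is a *$k$-credible $\epsilon$-NE* if it is an $\epsilon$-NE of every subgame whose history contains at most $k$ steps at which the joint action differed from the prescribed one.

The case $k=0$ implies Definition 1, and $k=H$ is subgame perfection.

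## 3 Hardness with Longer Delays and Compressed Information

We first locate the limits of any positive result. The proofs are in Appendix A.

**Theorem 1.** *Fix $d\ge2$. The input is a two-agent cooperative POSG with $d$-step delayed sharing and $\gamma=1$, a number $v$, and $1/\epsilon$ in unary. It is PSPACE-hard to distinguish the case where every $\epsilon$-NE has value at least $v+\epsilon$ from the case where every joint policy has value at most $v$.*

The value of an executable policy can be estimated by simulation. Hence, unless PSPACE has randomized quasi-polynomial algorithms, no quasi-polynomial algorithm finds and executes an $\epsilon$-NE when $d\ge2$.

For the next result, an *episodic learner* repeatedly runs a joint policy and sees all observations, actions and rewards. It then outputs a policy that has no further access to the game.

**Proposition 2.** *Let $m\ge2$ and $\epsilon=1/(16m^2)$. Consider cooperative POSGs with $m+1$ agents, one-step delayed sharing, $H=A=2$, $S,O\le2m$ and $\gamma=1$.*

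*(a) There is such a game in which any $\epsilon$-NE that uses $c_2$ only through a summary needs at least $2^{m/6}$ summary values.*

*(b) There is a class $\mathcal M$ of such games with $\log_2|\mathcal M|=2^m$ on which any episodic learner with expected NE-gap at most $\epsilon$ needs at least $2^{m-1}$ episodes.*

Part (a) shows that a table indexed by compressed common information must have exponential size. We therefore compute prescriptions only at the histories that occur.

## 4 Planning and Learning with Many Agents

Throughout this section, the game is cooperative, the delay is at most one, and $\epsilon,\delta\in(0,1)$.

### 4.1 Computationally (quasi-)efficient planning

Given a pure joint policy $g'$, define the benchmark

$$U_h(\tau)=\max\Big\{V_h^{g'}(\tau),\ \max_iW_{i,h}(b(\tau))\Big\},\qquad U_{H+1}=0,\tag{2}$$

and the stage objective

$$\Phi_h(c_h,p)=\mathbb E\big[r_h(s_h,p(o_h))+U_{h+1}(\tau_h,o_h,p(o_h))\mid c_h\big].\tag{3}$$

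Let $\eta=\epsilon/(4H^2)$. The policy $g=\mathrm{Improve}(g')$ computes its prescription at $c_h$ as follows.

1. Form a sample average $\hat\Phi$ of $\Phi_h(c_h,\cdot)$.
2. Start from the $\hat\Phi$-best prescription among $g'(c_h)$ and all those of the form $(p_i,\bar a_{-i})$.
3. While some agent can raise $\hat\Phi$ by more than $\eta/2$ by changing only her own prescription, let her do so.

The simplest version of our equilibrium follows $g$ until someone deviates and then plays $\bar a$ forever. The benchmark bounds what a deviator can obtain afterwards, and it is also nearly attained by the team when nobody deviates. As a result, no agent has to solve a best-response problem against the full policy of the others.

**Theorem 3.** *Suppose Assumption 2 holds and $0\le k\le H$. Let $g^0$ be a pure joint policy computable in time $t_0$. Suppose a deterministic routine returns every $W_{i,h}(b)$ within $\epsilon/(32H^2)$ in time $t_W$. Then there is a program that, with probability at least $1-\delta$ over a seed drawn once, implements a $k$-credible $\epsilon$-NE $\pi$ with $V^\pi\ge V^{g^0}-\epsilon$. Each decision takes time*

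$$(t_0+t_W)\cdot\big(nSAOH\epsilon^{-1}\log(2/\delta)\big)^{O(k+1)}.$$

Each agent runs this program locally on the common information, so execution needs no mediator. One may take $g^0\equiv\bar a$. Access to solo planning is necessary in general, because the other agents may have only one action each.

The solo problem still has $O^n$ observations. The next theorem removes this dependence.

**Theorem 4.** *Suppose Assumption 2 holds. In each case below, the routine in Theorem 3 can be constructed with probability at least $1-\delta$.*

*(a) Under Assumption 1,*

$$t_W=\mathrm{poly}(n,\log(1/\delta))\cdot\big(SAOH/(\gamma\epsilon)\big)^{O(\gamma^{-4}\log(SH/\epsilon))}.$$

*(b) If the sensors are conditionally independent and, for all $h$ and $s\ne s'$,*

$$\sum_i\mathrm{TV}\big(\mathbb O_{i,h}(\cdot\mid s),\mathbb O_{i,h}(\cdot\mid s')\big)^2\ge C\log(SH/\epsilon),$$

*then $t_W=\mathrm{poly}(n,S,A,O,H,1/\epsilon,\log(1/\delta))$.*

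*For constant $k$, a $k$-credible $\epsilon$-NE can therefore be computed and executed within the same form of bound.*

In (b), each sensor may be weak and binary, and adding agents makes the condition easier to meet. With $J=\emptyset$, the agents may still be very uncertain about the current state when they act.

### 4.2 Statistically efficient learning

A *simulator* samples $\mu_1$ and, given $(h,s,a)$, returns an observation, the reward and a next state. All agents have copies with the same seed and may call them during play.

**Corollary 5.** *Suppose Assumption 1 holds, and the sensors are either known or conditionally independent. With a simulator, an $\epsilon$-NE can be played with probability at least $1-\delta$, within the time bound of Theorem 4(a). Playing an episode takes $\mathrm{poly}(n,S,A,O,H,1/\gamma,1/\epsilon,\log(1/\delta))$ simulator calls.*

By Proposition 2(b), episodes alone cannot give such a bound for arbitrary dynamics. They do suffice when the game has a short description.

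**Theorem 6.** *Let $\mathcal M$ be a finite class of $\gamma$-observable cooperative POSGs with common spaces and a common information structure. There is an episodic learner whose output has expected NE-gap at most $\epsilon$ on every game in $\mathcal M$ after*

$$O\big(n^2A^2S^3H^4\gamma^{-2}\epsilon^{-2}\log|\mathcal M|\big)$$

*episodes.*

The sensors and the dynamics may both be unknown, and the dependence on the joint action need not be linear or of low rank. The factor $\log|\mathcal M|$ is optimal by Proposition 2(b). We make no claim about this learner's running time.

## 5 Technical Details

### 5.1 Proof of Theorem 3

**Step 1: From local optimality to equilibrium.** The following lemma holds for any functions $U_h$ with $U_{H+1}=0$, with $\Phi_h$ defined by (3).

**Lemma 7.** *Let $\eta,\beta\ge0$ and let $g$ be a pure joint policy. For each history $\tau$, let $\pi'[\tau]$ be a pure joint policy for its subgame. Suppose that for all histories, agents $i$, prescriptions $p_i$ and policies $\sigma_i$:*

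*(i) $\Phi_h(c_h,(p_i,g_{-i}(c_h)))\le\Phi_h(c_h,g(c_h))+\eta$;*

*(ii) $\mathbb E[\Phi_h(c_h,g(c_h))\mid\tau_h]\ge U_h(\tau_h)-\eta$;*

*(iii) $V_h^{\sigma_i,\pi'_{-i}[\tau_h]}(\tau_h)\le U_h(\tau_h)+\beta$.*

*Let $\pi[\tau]$ follow $g$ from $\tau$ until the first step at which the joint action differs from that of $g$, and then follow $\pi'[\tau']$ from the resulting history $\tau'$. Then $V_h^g\ge U_h-H\eta$, and $\pi[\tau]$ is a $(\beta+2H\eta)$-NE of the subgame at $\tau$.*

*Proof.* Backward induction with (ii) gives $V_h^g\ge U_h-(H-h+1)\eta$.

Fix a deviation $\sigma_i$, which we may take to be pure. Couple the plays with and without it, so that they agree until the first mismatch. Let $D_h$ be the event that this mismatch occurs at step $h$, and $E_h$ the event that none occurs before $h$. On $E_h$, let $a_h$ be the prescribed joint action and $a_h'$ the one under the deviation. Put

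$$\Psi_h(a)=\mathbb E[r_h(s_h,a)\mid\tau_h,o_h]+U_{h+1}(\tau_h,o_h,a).$$

On $D_h$, the mismatch is common information at step $h+1$. By (iii), the deviation earns at most $\Psi_h(a_h')+\beta$ from step $h$ on. Following $g$ earns at least $\Psi_h(a_h)-H\eta$. The events $D_h$ are disjoint, so the gain is at most

$$\beta+H\eta+\sum_h\mathbb E\big[\mathbf 1_{D_h}(\Psi_h(a_h')-\Psi_h(a_h))\big].$$

We may replace $D_h$ by $E_h$, since $a_h'=a_h$ on $E_h\setminus D_h$. The event $E_h$ is determined by $c_h$. Given $c_h$, the deviation is a prescription $p_i$, so each term of the sum is at most $\eta$ by (i). ∎

**Step 2: Implementing Improve.** Estimate $V_h^{g'}(\tau)$ from $K$ simulated trajectories, and use the given routine for the solo values. This defines $\hat U$. Then draw $K$ observations $o$ from their law given $c_h$. Let $\hat\Phi(p)$ be the average over them of

$$\mathbb E[r_h(s_h,p(o))\mid\tau_h,o]+\hat U_{h+1}(\tau_h,o,p(o)).$$

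The uniform random numbers behind these two sampling stages are drawn once, independently for each stage, and reused at every history. Thus $g$ is a pure policy.

There are at most $H(AO)^{nH}$ values of $c_h$ and at most $A^{nO}$ prescriptions. For each fixed choice, the estimates are averages of independent terms of size $O(H)$. Apply Hoeffding's inequality and a union bound with

$$K=CH^2\eta^{-2}\big(nH\log(AO)+nO\log A+\log(2H/\delta)\big).$$

With probability at least $1-\delta/(H+1)$, we get $|\hat U-U|\le\eta/8$ and $|\hat\Phi-\Phi|\le\eta/4$ everywhere.

An agent's $\hat\Phi$-best prescription is found separately for each value of $o_i$, using $KA$ evaluations of $\hat U$ in total. There are $O(H/\eta)$ improvement rounds. So one call to $g$ makes polynomially many calls to $g'$ and to the solo routine.

The stopping rule gives (i). The starting point gives

$$\Phi_h(c_h,g(c_h))\ge\max\Big\{\Phi_h(c_h,g'(c_h)),\ \max_{i,p_i}\Phi_h(c_h,(p_i,\bar a_{-i}))\Big\}-\eta/2.$$

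Take the expectation over $y_h$. Since $U_{h+1}$ dominates $V_{h+1}^{g'}$ and every $W_{i,h+1}$, the Bellman equation for $g'$ and equation (1) give (ii).

**Step 3: Making the reactions credible.** Set $g^j=\mathrm{Improve}(g^{j-1})$ for $j=1,\dots,k+1$, with independent seeds. Let $\pi^0[\tau]\equiv\bar a$. Let $\pi^j[\tau]$ follow $g^j$ and fall back to $\pi^{j-1}$ as in Lemma 7.

We show by induction that $\pi^j[\tau]$ is a $2jH\eta$-NE of the subgame at $\tau$, for all $j\ge1$ and all $\tau$. For $j=1$, condition (iii) holds with $\beta=0$, because $U$ dominates the solo values. For $j>1$, the fallback is a $2(j-1)H\eta$-NE with value $V_h^{g^{j-1}}\le U_h$. So (iii) holds with $\beta=2(j-1)H\eta$, and Lemma 7 completes the induction.

Output $\pi=\pi^{k+1}[\emptyset]$. After $\ell\le k$ mismatches it continues as $\pi^{k+1-\ell}$, whose gap is at most $2(k+1)H\eta\le\epsilon$. Its value is at least $V^{g^0}-(k+1)H\eta$. The recursion has depth $k+1$, which gives the time bound. ∎

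### 5.2 Proof of Theorem 4

Fix an agent $i$ and drop her index from $W$. Let $\zeta_0=\epsilon/(400SH^4)$. Put $\zeta=\min\{\zeta_0,\gamma/4\}$ in case (a), and $\zeta=\zeta_0$ in case (b). We replace the sensor by one with polynomially many outcomes, none of which need be the observation seen in play.

**Step 1: Sampling the sensor.** At step $h$, let

$$\nu(o)=\frac1S\sum_s\mathbb O_h(o\mid s),\qquad w(o)_s=\frac{\mathbb O_h(o\mid s)}{\nu(o)}\in[0,S].$$

Draw $y^1,\dots,y^K$ independently from the marginal of $\nu$. For each $u\in[K]$, draw $o^{u1},\dots,o^{uK}$ independently from $\nu(\cdot\mid y^u)$. For a function $F(o,a_i)$, define

$$\mathcal EF=\mathbb E_{y\sim\nu}\max_{p_i}\mathbb E_{o\sim\nu(\cdot\mid y)}F(o,p_i(o_i)),\qquad
\hat{\mathcal E}F=\frac1K\sum_u\max_{p_i}\frac1K\sum_lF(o^{ul},p_i(o_i^{ul})).$$

Suppose $0\le F\le SH$. Apply Hoeffding's inequality to the at most $KA^O$ inner averages and to the outer average. This gives

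$$\mathbb P\big(|\hat{\mathcal E}F-\mathcal EF|>\zeta/2\big)\le2(KA^O+1)\exp\big(-K\zeta^2/(8S^2H^2)\big).\tag{4}$$

We use two families of functions:

$$F_v(o,a_i)=\frac{\rho_h^{o,a}v+W_{h+1}(B_h^{o,a}v)}{\nu(o)}\quad\text{with }a=(a_i,\bar a_{-i}),\qquad G_v(o)=|\langle w(o),v\rangle|.$$

We take $v\in\Delta(\mathcal S)$ in the first family and $\|v\|_1\le1$ in the second. Note that $\mathcal EF_v=W_h(v)$ by (1), and $\mathcal EG_v=\|\mathbb O_h^\top v\|_1$.

Both families lie in $[0,SH]$ and are $SH$-Lipschitz in $v$. Take $\zeta/(4SH)$-nets, of size $O(SH/\zeta)^S$, and apply (4). For some $K=\mathrm{poly}(S,H,O,\log A,1/\zeta)$, with probability at least $3/4$,

$$|\hat{\mathcal E}F_v-W_h(v)|\le\zeta,\qquad\big|\hat{\mathcal E}G_v-\|\mathbb O_h^\top v\|_1\big|\le\zeta\tag{5}$$

for all $h$ and all such $v$. In particular, $Z_s=K^{-2}\sum_{u,l}w(o^{ul})_s$ satisfies $|Z_s-1|\le\zeta$.

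**Step 2: The small problem preserves values and observability.** Define the sensor

$$\hat{\mathbb O}_h((u,l)\mid s)=w(o^{ul})_s/(K^2Z_s).$$

In the small problem, the agent sees $(u,o_i^{ul})$ before acting and $(u,l)$ afterwards. Let $\hat W$ be its optimal value.

Its Bellman operator, applied to $W_{h+1}$ at $v\in\Delta(\mathcal S)$, equals $\hat{\mathcal E}F_{v/Z}$, where the division is coordinatewise. We have $\|v/Z-v\|_1\le2\zeta$, and $F_v$ is $SH$-Lipschitz on all $v\ge0$. So this quantity is within $3SH\zeta$ of $W_h(v)$. Bellman operators are nonexpansive, and therefore

$$\sup_{h,b}|\hat W_h(b)-W_h(b)|\le3SH^2\zeta.\tag{6}$$

In case (a), for $v=b-b'$, (5) and homogeneity give

$$\|\hat{\mathbb O}_h^\top v\|_1\ge\hat{\mathcal E}G_v-\sum_s|v_s|\,|1-Z_s|\ge(\gamma-2\zeta)\|v\|_1.$$

Hence the small problem is $\gamma/2$-observable.

**Step 3: Planning in the small problem.** We use the following theorem of [8, Theorem 4.7], in the form given in [17, Section 7.2].

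**Lemma 8 (Filter stability).** *Consider a $\gamma$-observable POMDP with any initial distribution and any history-dependent policy. Let $\tilde b_h$ be the belief obtained by starting from the uniform distribution at step $h-L$ and filtering through $a_{h-L},o_{h-L+1},\dots,o_{h-1},a_{h-1}$. For $h\le L+1$, let it be the true belief. If $L\ge C\gamma^{-4}\log(S/\zeta_0)$, then $\mathbb E\|b(\tau_h)-\tilde b_h\|_1\le\zeta_0$.*

Start the small problem at the queried step and belief. Consider the surrogate in which the observation and reward at each step are generated from a state drawn from $\tilde b_h$. For any policy, telescoping writes the difference of the two values as

$$\sum_h\mathbb E\langle b(\tau_h)-\tilde b_h,\,q_h\rangle.$$

Here the expectation is in the small problem, and $q_h\in[0,H]^S$ is the surrogate's value given $\tau_h$ and $s_h$. The optimal values thus differ by at most $H^2\zeta_0$.

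Dynamic programming solves the surrogate over $(K^2A)^{O(L)}$ windows, with $L=O(\gamma^{-4}\log(SH/\epsilon))$. Together with (6), the error is at most $\epsilon/(32H^2)$.

**Step 4: Separating sensors.** In case (b), let $\mathrm{dec}(o)$ be the maximum-likelihood state. The Bhattacharyya coefficient of two distributions is at most $\exp(-\mathrm{TV}^2/2)$, and it is multiplicative over independent sensors. A union bound over states shows that the decoder errs with probability at most $\zeta_0$ from every state.

Add the $S$ functions $w(o)_s\mathbf 1[\mathrm{dec}(o)\ne s]$ to Step 1. The decoder then errs with probability at most $4\zeta_0$ under $\hat{\mathbb O}_h$. After the initial step, use

$$\tilde b_h=\mathbb T_{h-1}(\cdot\mid\mathrm{dec}(o_{h-1}),a_{h-1}).$$

Its expected error is at most $8\zeta_0$, and it takes at most $SA$ values. Step 3 now runs in polynomial time, with total error at most $11SH^2\zeta_0\le\epsilon/(32H^2)$.

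In both cases, return the median of $O(\log(2n/\delta))$ independent copies. With probability at least $1-\delta$, for every agent a majority of the copies are accurate at all $(h,b)$. ∎

### 5.3 Proof of Corollary 5

Define an empirical game by estimating $\mu_1$, every transition row and reward, and every unknown individual sensor from $N$ samples. The union bound over joint actions costs only $n\log A$. So a polynomial $N$ makes all estimates accurate to $\zeta/n$ in $\ell_1$, where $\zeta=\min\{\gamma/2,\epsilon/(CH^2)\}$.

The empirical game is then $\gamma/2$-observable. By coupling, every joint policy has values within $\epsilon/4$ in the two games. Apply Theorems 3 and 4 to the empirical game with $k=0$, $g^0\equiv\bar a$ and accuracy $\epsilon/2$. At histories that are impossible in it, play $\bar a$.

Estimate a row only when it is first queried. The solo routines query only the at most $nA$ joint actions $(a_i,\bar a_{-i})$. The rest of the program makes polynomially many queries. ∎

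### 5.4 Proof of Theorem 6

The learner replaces each reward by a Bernoulli variable $R_h$ with that mean. For $T$ episodes, there are finitely many deterministic learners that use pure policies. By the minimax theorem, it suffices to find, for each prior on $\mathcal M$, a learner with small Bayesian expected gap.

**Step 1: The Bayesian learner.** In a given round, let $q$ be the posterior. Consider the cooperative POSG in which nature secretly draws the model from $q$. Apply Lemma 7 to it with $U=\max_iW_i$, exact maximizers of $\Phi$, and fallback $\bar a$. This gives an exact NE $\pi$ that follows some $g$ and reverts to $\bar a$ after a mismatch.

For each model $M$, let $\sigma^M$ be the joint policy obtained from $\pi$ by a best pure unilateral deviation in $M$. Let $m\le nA$ be the number of pairs $(i,a_i)$. Draw a uniform step $h$, a uniform pair $(i,a_i)$ and $M'\sim q$. Then run one of two experiments with equal probability.

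- **On path:** follow $\pi$ before step $h$, then play $(a_i,g_{-i})$.
- **Off path:** follow $\sigma^{M'}$ before step $h$, then play $(a_i,\bar a_{-i})$.

Record $(\tau_h,o_h,R_h,o_{h+1})$, omitting $o_{h+1}$ if $h=H$. After $T$ rounds, output $\pi$ from a uniformly random round.

Let $M$ and $M^*$ be independent draws from $q$, and write $V_M$ and $V_*$ for their values. Since $\pi$ is an NE of the mixture, the round's expected gap $G$ satisfies

$$G=\mathbb E\big[V_M^{\sigma^M}-V_M^\pi\big]\le\mathbb E\big[V_M^{\sigma^M}-V_*^{\sigma^M}\big].\tag{7}$$

**Step 2: Decomposing the value error.** Observability gives $\|\mathbb O_h^\top v\|_1\ge\frac\gamma3\|v\|_1$ for every $v\in\mathbb R^S$. Indeed, if the entries of $v$ sum to $t$, the left side is at least $|t|$. Subtracting $t$ times a distribution from $v$ shows that it is also at least $\gamma\|v\|_1-2|t|$.

Apply the Hahn–Banach theorem to each coordinate. The matrix $(\mathbb O_h^M)^\top$ then has a left inverse $D_h$ with $\|D_h\|_{1\to1}\le\kappa:=3S/\gamma$. Put $\Lambda_h=D_h(\mathbb O_h^*)^\top$. For a map $p$ from joint observations to joint actions, define the seminorm

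$$N_h^M(v,p)=\sum_o\Big(\big|\rho_{M,h}^{o,p(o)}\Lambda_hv-\rho_{*,h}^{o,p(o)}v\big|+\big\|B_{M,h}^{o,p(o)}\Lambda_hv-\Lambda_{h+1}B_{*,h}^{o,p(o)}v\big\|_1\Big),$$

without the second term when $h=H$.

Fix a pure policy $\sigma$. Let $\alpha_h(\tau_h)\in[0,H]^S$ list its values in $M$ given $\tau_h$ and $s_h$. With $a=\sigma(\tau,o)$, these vectors satisfy

$$\langle\alpha_h(\tau),v\rangle=\sum_o\Big[\rho_{M,h}^{o,a}v+\langle\alpha_{h+1}(\tau,o,a),B_{M,h}^{o,a}v\rangle\Big].$$

Write $b_h^*$ for the belief in $M^*$. Telescoping $\mathbb E_\sigma^*\langle\alpha_h(\tau_h),\Lambda_hb_h^*\rangle$ over $h$ gives

$$V_M^\sigma-V_*^\sigma\le H\|\mu_1^M-\Lambda_1\mu_1^*\|_1+H\sum_h\mathbb E_\sigma^*N_h^M(b_h^*,\sigma(\tau_h,\cdot)).\tag{8}$$

Let $\Delta(\tau_h,p)$ be the $\ell_1$ distance between the two models' laws of $(o_h,R_h,o_{h+1})$, given $\tau_h$ and the use of $p$. If $\tau_h$ is impossible in $M$, choose its belief $b_h^M$ arbitrarily. Since $D_h$ is a left inverse,

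$$\|\Lambda_hb_h^*-b_h^M\|_1\le\kappa\Delta.$$

Replacing $\Lambda_hb_h^*$ by $b_h^M$ changes $N_h^M$ by at most $2\kappa\Delta$. After this replacement, the reward terms sum to at most $\Delta$. Factoring out $D_{h+1}$ shows that the remaining terms sum to at most $\kappa\Delta$. Hence

$$N_h^M(b_h^*,p)\le4\kappa\,\Delta(\tau_h,p).\tag{9}$$

**Step 3: Covering all deviations.** Let $\mathcal D=\mathbb E[\Delta^2]$. The expectation is over $M$, $M^*$, the experiment and the history it generates in $M^*$. We bound the expectation of (8) for $\sigma=\sigma^M$.

The initial term contributes at most $\kappa H^2\sqrt{\mathcal D}$.

A history with no mismatch is at most as likely under $\sigma^M$ as under $\pi$. At such a history, for every $o$, the action of $\sigma^M$ agrees with one of the $m$ maps $(a_i,g_{-i})$. By (9) and the on-path experiments, these histories contribute at most $8\kappa H^2m\sqrt{\mathcal D}$.

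After a mismatch, all agents but one play their defaults. The summand in (8) is then at most

$$\bar N_h^M(b_h^*),\qquad\text{where }\ \bar N_h^M(v)=\sum_{i,a_i}N_h^M(v,(a_i,\bar a_{-i})).$$

This seminorm does not depend on the history. Fix $M^*$ and $h$. Let $b$ be the belief $b_h^*$ under $\sigma^M$, let $b'$ be an independent copy generated under $\sigma^{M'}$, and let $\Sigma=\mathbb E[b'b'^\top]$.

Almost surely $b=\mathbb E_{b'}[b'\langle b',\Sigma^+b\rangle]$, where $\Sigma^+$ is the pseudoinverse. Also $\mathbb E[b^\top\Sigma^+b]\le S$. The triangle inequality and two applications of Cauchy–Schwarz give

$$\mathbb E\,\bar N_h^M(b)\le\mathbb E\sqrt{\mathbb E_{b'}[\bar N_h^M(b')^2]\cdot b^\top\Sigma^+b}\le\sqrt{S\,\mathbb E[\bar N_h^M(b')^2]}.$$

The off-path experiments generate exactly $b'$. Averaging over $M^*$ and using (9), we get $\sum_h\mathbb E[\bar N_h^M(b')^2]\le32\kappa^2m^2H\mathcal D$. So these histories contribute at most $6\kappa H^2m\sqrt{S\mathcal D}$. With (7),

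$$G\le15\kappa H^2m\sqrt{S\mathcal D}.\tag{10}$$

**Step 4: Bounding the information gained.** Let $d_H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Recall that $\|P-Q\|_1^2\le4d_H^2(P,Q)$ and $d_H^2\le\mathrm{KL}$. The triangle inequality through $P_XQ_{Y|X}$ also gives

$$\mathbb E_{X\sim P}\,d_H^2(P_{Y|X},Q_{Y|X})\le4d_H^2(P,Q).$$

Let $P^M$ be the law of the record in $M$ for the chosen experiment, and $\bar P$ its average over $q$. Then

$$\mathcal D\le16\,\mathbb E\,d_H^2(P^{M^*},P^M)\le64\,\mathbb E\,\mathrm{KL}(P^{M^*}\|\bar P).$$

The last expectation is the information this round gives about the model. Over all rounds, it sums in expectation to at most $\log|\mathcal M|$. By (10) and Cauchy–Schwarz, the output has expected gap at most

$$360\,nAS^{3/2}H^2\gamma^{-1}\sqrt{\log|\mathcal M|/T}.\qquad∎$$

## 6 Concluding Remarks

For observable cooperative POSGs with delayed sharing, the delay determines whether equilibria are tractable. A delay of one step permits any number of agents, while a delay of two is hard even for two.

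Our results do not cover general-sum games or learners who never exchange information. Our equilibria need not be team-optimal, and their reactions are guaranteed to be credible only up to $k$ deviations. It remains open for which model classes the episodic bound of Theorem 6 can be attained in quasi-polynomial time.

## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 1

We encode an interactive proof as a concave team problem. In such problems, unilateral optimality implies global optimality, a principle due to Radner [19].

**Step 1: A walk controlled by coins.** Consider a graph with layers $1,\dots,T$, one vertex in each of the first and last layers, and in- and out-degrees at most two. Edges join consecutive layers. An edge leaving layer $t$ may carry a condition "$\xi_j=\beta$" with $j<t$, where $\xi_1,\dots,\xi_T$ are independent fair coins. A walker in layer $t$ knows $\xi_{1:t}$ and may use only edges whose conditions hold. She wins by reaching layer $T$.

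It is PSPACE-hard to distinguish optimal winning probability $1$ (YES) from at most $1/2$ (NO). This is a form of Shamir's theorem on logarithmic-space verifiers [21], and we recall why.

Take a quantified CNF formula. By adding innermost existential copies, make each variable occur a bounded number of times. Run Shen's protocol [22] over a polynomial-size field of characteristic two. It has public coins, perfect completeness and soundness error at most $1/2$, and each prover message is a univariate polynomial of bounded degree. A verifier who can reread past coins stores only counters and a bounded number of field elements.

Run this verifier on a fixed schedule, and take its polynomially many configurations as vertices. Reading a prover bit gives two unconditional edges, and reading a coin gives two conditional edges. Rejecting configurations have no outgoing edge. Identify each toss with the coin of the layer in which it is made. Idle layers and binary merging trees give the stated form.

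**Step 2: A concave relaxation.** We define *nodes*, each with at most six coordinates and a set of admissible $0/1$ vectors.

- Each vertex is a node. It has a flow coordinate for each incident edge and a *permit* coordinate for each conditional outgoing edge. Total outflow is at most total inflow, and flow on a conditional edge is at most its permit. The first vertex has inflow $1$. The last has one outflow coordinate, called $\mathrm{out}$.
- Layer $t<T$ also has a one-coordinate *memory* node $(t,j,\beta)$ for every $j\le t$ and $\beta\in\{0,1\}$. For $j=t$, its only admissible value is $\mathbf 1[\xi_t=\beta]$.

*Links* pair coordinates in consecutive layers. They join the two flow coordinates of each edge. They join $(t-1,j,\beta)$ to $(t,j,\beta)$, and also to each layer-$t$ permit for "$\xi_j=\beta$". Let $N$ be the number of links.

An *assignment* gives each layer-$t$ node $u$ a vector $x_u$ in the convex hull of its admissible vectors. This vector may depend on $\xi_{1:t}$ and on seeds independent of the coins. Let $\delta_\ell$ be the difference between the two coordinates of link $\ell$. Define

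$$Q=\sum_\ell\delta_\ell^2,\qquad\lambda=8N^3,\qquad F(x)=\mathbb E[\mathrm{out}]-\lambda\,\mathbb EQ.$$

In the YES case, a winning walk gives a $0/1$ assignment $x^*$ with $\mathrm{out}=1$ and $Q=0$.

In the NO case, let $\phi_t(v)$ be the optimal winning probability from vertex $v$ given $\xi_{1:t}$, and put

$$Y_t=\mathbb E\sum_{v\text{ in layer }t}\phi_t(v)\,\mathrm{inflow}(v).$$

If the condition on edge $(v,v')$ holds, then $\mathbb E[\phi_{t+1}(v')\mid\xi_{1:t}]\le\phi_t(v)$. If it fails, the chain of memory links bounds the flow that $v$ assigns to this edge by $\Xi=\sum_\ell|\delta_\ell|$. Summing over edges and layers, and using $\Xi\le\sqrt{NQ}$,

$$\mathbb E[\mathrm{out}]\le Y_T\le Y_1+(N+1)\,\mathbb E\Xi\le\tfrac12+2N^{3/2}\sqrt{\mathbb EQ}.$$

Therefore $F\le1/2+N^3/\lambda=5/8$.

**Step 3: The game.** Let $\theta=1/(32\lambda N)$ and $K=\theta^{-2}$. Agent 1 owns the odd layers and agent 2 the even ones. When asked about a node, its owner reports an average of $K$ admissible vectors. Her action indexes a list of these averages, of length at most $(K+1)^6$.

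There are $N+1$ *tests*. Each link is a test that starts at its earlier node, and the output test starts at the last vertex. The state at step $t\le T$ consists of $\xi_t$ and one of the modes

$$\mathrm{idle},\qquad\mathrm{first}(u),\qquad\mathrm{second}(\ell,z),\qquad\mathrm{done}.$$

Let $N_t$ be the number of tests that start in layer $t$ or later. At step 1, or after an idle step, the mode is $\mathrm{first}(u)$ for a layer-$t$ node $u$ with probability equal to the number of tests starting at $u$ divided by $N_t$. Otherwise it is idle.

For $t<T$, mode $\mathrm{first}(u)$ leads to $\mathrm{second}(\ell,z)$. Here $\ell$ is a uniform link starting at $u$, and $z$ is the value just reported for its coordinate. All later modes are done. Thus each test is run with probability $1/(N+1)$.

Both agents see $\xi_t$. The owner of layer $t$ sees $u$ in mode $\mathrm{first}(u)$, the later node of $\ell$ in mode $\mathrm{second}(\ell,z)$, and a blank otherwise. The other agent sees a blank in modes idle and first, and the entire mode otherwise. The joint observation determines the state, so $\gamma=1$.

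The reward in mode $\mathrm{second}(\ell,z)$ is $1-(z-z')^2$, where $z'$ is the value now reported for the other coordinate of $\ell$. The output test pays $\mathrm{out}/\lambda$. All other rewards are zero.

Suppose an owner is asked about $u$ at step $t$. She saw a blank at step $t-1$, and every step up to $t-2$ was idle. Since $d\ge2$, her information is the same whether she is first or second, and whichever link is tested. So every joint policy defines an assignment $x$, and its value is

$$V=\frac{N+F(x)/\lambda}{N+1}.\tag{11}$$

**Step 4: Every equilibrium is nearly optimal.** Let $\epsilon=\theta/(16\lambda(N+1))$, and consider an $\epsilon$-NE in the YES case.

Agent $j$ can deviate as follows. When asked about $u$, she reports the average of $K$ independent admissible vectors with mean $(1-\theta)x_u+\theta x_u^*$. This leaves the other agent's report unchanged, since that report is made either earlier or before hers is shared.

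Each link has one endpoint owned by each agent. Let $e_\ell^j$ be the change in $\delta_\ell$ when agent $j$'s endpoint is replaced by its value in $x^*$. Then $|e_\ell^j|\le1$ and $e_\ell^1+e_\ell^2=-\delta_\ell$. The deviation raises $\mathbb E\delta_\ell^2$ by at most

$$2\theta\,\mathbb E[\delta_\ell e_\ell^j]+\theta^2+1/K.$$

The two agents' gains in $F$ therefore sum to at least

$$\theta\big(1-\mathbb E[\mathrm{out}]+2\lambda\,\mathbb EQ\big)-4\lambda N\theta^2\ \ge\ \theta(1-F)-\theta/8.$$

By (11) and the equilibrium condition, this sum is at most $2\epsilon\lambda(N+1)=\theta/8$. Hence $F\ge3/4$.

In the NO case, every policy has $F\le5/8$. Let $v$ be the value in (11) at $F=5/8$. The two cases differ in value by at least $1/(8\lambda(N+1))\ge\epsilon$. ∎

### A.2 Proof of Proposition 2

Agents $1,\dots,m$ have binary actions. Agent $m+1$ has one action and sees the state, so $\gamma=1$.

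The first state is a uniform pair $(j,z)\in[m]\times\{0,1\}$. Agent $j$ sees $z$, and the other agents in $[m]$ see independent fair bits. The reward is $1$ if agent $j$ plays $z$, and $0$ otherwise. Let $x,a\in\{0,1\}^m$ be these agents' observations and actions. Then $x$ is uniform and independent of $j$, and the expected reward is $\frac1m\sum_j\mathbb P(a_j=x_j)$.

The second state is $(j',f_{j'}(a))$ for a uniform $j'\in[m]$, where the functions $f_j$ specify the game. Agent 1 sees $j'$, and agents $2,\dots,m$ see nothing new. The reward is $1/(2m)$ if agent 1 plays $f_{j'}(a)$, and $0$ otherwise.

Consider a policy with NE-gap $\Gamma$. By always playing $x_j$ first, agent $j$ gains $\mathbb P(a_j\ne x_j)/m$ in the first step and loses at most half of that in the second. So $\mathbb P(a_j\ne x_j)\le2m\Gamma$. Agent 1 knows $a$ at the second step and can always answer correctly, so her error probability is also at most $2m\Gamma$. Her answer therefore equals $f_{j'}(x)$ with probability at least $1-4m^2\Gamma$.

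For (a), let $f_j(a)=a_j$. The summary and the seeds determine a uniformly chosen bit of $x$ with error at most $1/4$. By Fano's inequality, the summary carries at least $m(1-h_2(1/4))\ge m/6$ bits, where $h_2$ is the binary entropy.

For (b), let all $f_j$ equal one arbitrary function $f:\{0,1\}^m\to\{0,1\}$. Simulating the output policy up to agent 1's answer requires no knowledge of $f$. It predicts $f$ at a uniform point with expected error at most $1/4$.

Each episode reveals only one value of $f$. For uniformly random $f$, any predictor built from $T$ episodes has expected error at least $\frac12(1-T2^{-m})$. Hence $T\ge2^{m-1}$. ∎
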